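# Deterministic minimum cuts in proper minor-closed classes of binary matroids, using strength as a Lagrangean relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-cut of a weighted matroid is a set of elements whose deletion lowers the rank by at least $k-1$. For binary matroids the case $k=2$ is the minimum distance problem for linear codes, which is NP-hard. Geelen, Gerards and Whittle conjectured that it can be solved in polynomial time in every proper minor-closed class of binary matroids.

We prove this conjecture by giving a deterministic algorithm. The algorithm allows weights and any fixed $k$. It works over any fixed finite field, provided that a representation is given and the minor-closed class omits some matroid representable over the prime subfield. The exponent of the running time depends on the class, the field and $k$.

The algorithm solves the attack problem, which is the Lagrangean relaxation of $k$-cut, on polynomially many reweighted minors. Its analysis rests on a covering theorem for light codewords and does not use the structure theory of matroid minors.

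*Keywords:* Combinatorial optimization; Matroid minors; Minimum distance; Lagrangean relaxation; Derandomization

## 1. Introduction

Ravi and Sinha [19] showed that the strength of a network gives a Lagrangean relaxation of the $k$-cut problem whose value is within a factor 2 of the optimum. The relaxation needs only the submodularity of the rank function, so it can be solved in any matroid. The factor 2, however, comes from the fact that an edge has two ends.

Outside graphs the relaxation can be weak. In the dual matroid of a cubic graph of logarithmic girth, the strength is less than 3 while the minimum cut is logarithmic. This paper shows that the relaxation can nevertheless be used to find minimum cuts exactly, in every proper minor-closed class of binary matroids.

### 1.1. Problem definition

Fix a finite field $\mathbb F$ with $q$ elements. The input is a matrix over $\mathbb F$ with column set $E$, together with positive integer weights $w$ on $E$. Let $M$ be the matroid of the matrix, with rank function $r$, and put
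$$\nu(A)=r(E)-r(E\setminus A).$$
A *$k$-cut* is a set $A$ with $\nu(A)\ge k-1$, and we seek one of minimum weight. For the cycle matroid of a connected graph this is the usual $k$-cut problem.

The row space $\mathcal C$ of the matrix is a linear code, and we call its members *words*. The weight of a word is the weight of its support. The least weight $\lambda$ of a nonzero word is the *distance*. It equals the weight of a minimum 2-cut, that is, of a lightest cocircuit.

We call a class of $\mathbb F$-representable matroids *tame* if it is minor-closed and omits some matroid representable over the prime subfield of $\mathbb F$. When $q$ is prime, every proper minor-closed class is tame.

### 1.2. Related work

For graphs, Goldschmidt and Hochbaum [13] showed that $k$-cut is polynomial for fixed $k$ and NP-hard in general. The Lagrangean relaxation was studied in [2, 19]. Joret and Vetta [16] studied the matroid problem under the name rank reduction. Computing the distance of a code is NP-hard over every finite field [3, 22].

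Geelen, Gerards and Whittle [9] conjectured that the girth can be computed in polynomial time in every proper minor-closed class of binary matroids; see also [10, Conjecture 1.3]. By duality this is the same question as for minimum cuts. Geelen and Kapadia [10] gave randomized algorithms for bounded-rank perturbations of graphic matroids and their duals. They named two shortcomings of this as an approach to the conjecture: it reaches only highly connected members of a class, and it is randomized. Nägele, Sudakov and Zenklusen [18] later solved the parity-constrained cut problems of [10] deterministically.

Karger's methods [17] apply when the distance is within a constant factor of the strength. Cong, Xu and Zhao [4, 5] recently gave deterministic algorithms, and extensions to rank reduction, under hypotheses of this kind. The example above shows that such hypotheses fail already for cographic matroids. Gurjar and Vishnoi [14] and Streit [21] bounded the number of near-minimum circuits in regular matroids.

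We use several ideas from earlier work. Davies, Hatzel, Knauer, McCarty and Ueckerdt [6] connected growth rates of matroids with shatter functions, and Lemmas 2.1 and 2.2 follow their approach. The sampling argument in Lemma 2.4 is Dudley's [7]. Raising the distance in rounds follows Fenner, Gurjar and Thierauf [8]. Lemma 3.4 is a version of the kernel extraction used in sunflower arguments [1].

### 1.3. This paper: results and organization

**Theorem 1.1.** *Fix a finite field $\mathbb F$, a tame class $\mathcal M$, and integers $\beta\ge1$ and $k\ge2$. There are deterministic polynomial-time algorithms which, given a weighted matrix over $\mathbb F$ representing a member of $\mathcal M$,*

*(a) list all words of weight at most $\beta\lambda$;*

*(b) find a minimum-weight $k$-cut, if a $k$-cut exists.*

*The exponents depend on $\mathbb F$, $\mathcal M$, and $\beta$ or $k$.*

The duals of the members of a tame class form a tame class. Together with the hardness results above, this gives the following.

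**Corollary 1.2.** *In a minor-closed class of matroids represented over a fixed finite field, weighted girth and cogirth are computable in deterministic polynomial time if the class is tame, and are NP-hard otherwise. In particular, the conjecture of Geelen, Gerards and Whittle holds.*

The plan is to contract a set of elements that avoids the desired cut but meets all other light words. Once the surviving words are heavier than the desired cut by a logarithmic factor, the attack problem finds that cut.

A union bound over the light words raises their weight by only a constant factor per round, and each round costs a polynomial factor in time. Our main structural result, Theorem 3.1, removes this obstacle. It says that every nonzero word of weight at most $\alpha\lambda$ contains half of one of $n^{O(1)}2^{\alpha^{O(1)}}$ fixed sets of weight $\Omega(\lambda)$, where *the exponent of $n=|E|$ does not depend on $\alpha$*. One round then gains a power of $\log n$, so a constant number of rounds suffices.

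Section 2 contains preliminaries, and Section 3 proves the covering theorem. Section 4 gives the algorithm. Section 5 discusses its limitations.

## 2. Preliminaries

### 2.1. Notation

Throughout, $n\ge2$ is an upper bound on $|E|$, and $\ell=\lceil\log_2n\rceil$. In Sections 2 and 3 the weights may be any positive reals. All probability spaces are finite.

For $x,y\in\mathbb F^E$, write $w(x)=w(\operatorname{supp}x)$ and $w(y\setminus x)=w(\operatorname{supp}y\setminus\operatorname{supp}x)$. Either vector may be replaced by a set. Note that $w(z\setminus x)\le w(z\setminus y)+w(y\setminus x)$. The vector $x|_U$ agrees with $x$ on $U$ and is zero elsewhere.

The words supported in $A$ form a code of dimension $\nu(A)$, whose matroid is $M/(E\setminus A)$. An *ear over $Y$* is a nonzero vector $c|_{E\setminus Y}$ with $c\in\mathcal C$. The ears over $Y$, together with zero, form a code whose matroid is $M\setminus Y$. We call $Y$ *$\theta$-clean* if every ear over $Y$ weighs more than $\theta$.

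Each base $B$ of $M$ gives a *systematic* generator matrix, which is the identity on $B$. A word with $j$ nonzero entries in $B$ is a combination of $j$ of its rows.

An *$\eta$-net on $U$* for a family of vectors is a set of vectors supported in $U$ such that each member $x$ of the family has $w(x|_U-a)\le\eta$ for some $a$ in the net.

### 2.2. Strength and attack of a matroid

The *strength* is $\sigma=\min\{w(A)/\nu(A):\nu(A)>0\}$. The *attack problem* with parameter $b$ is to minimize $w(A)-b\nu(A)$. This function is submodular, so the attack problem can be solved in deterministic polynomial time.

By the matroid base packing theorem, some convex combination of incidence vectors of bases is at most $w/\sigma$ coordinatewise. Both $\sigma$ and such a combination can be computed in deterministic polynomial time [20, Chapters 40, 42 and 45].

### 2.3. First bounds for tame codes

Fix a tame class $\mathcal M$, and call a code tame if its matroid lies in $\mathcal M$. The integers $d_1,d_2,\dots$ depend only on $\mathcal M$ and $\mathbb F$.

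We use the Growth Rate Theorem [11] in the following form. If a minor-closed class omits a simple rank-2 matroid, then either its simple rank-$r$ members have $O(r^2)$ elements, or it contains all matroids representable over some finite field. A class of $\mathbb F$-representable matroids can have the second property only for a field of the same characteristic as $\mathbb F$. So the quadratic bound holds for $\mathcal M$ and for its dual class.

**Lemma 2.1.** *A generator matrix of a tame code of dimension $j$ has at most $(j+1)^{d_1}$ distinct columns. The rows of a systematic generator matrix have at most $(s+1)^{d_1}$ distinct restrictions to any set $S$ of $s$ coordinates.*

**Proof.** The first statement is the quadratic bound, allowing for scalar multiples.

For the second, let the matrix be $[I\mid H]$, with base $B$. Then $[-H^T\mid I]$ represents $M^*$. Keeping only its rows indexed by $S\setminus B$ gives a minor of $M^*$ of rank at most $s$. Hence the rows of $H$ have $O(s^2)$ restrictions to $S\setminus B$. At most $s$ rows of $[I\mid H]$ are nonzero on $S\cap B$. □

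**Lemma 2.2.** *If a tame code has distance at least $\lambda$ and $w(E)\le\beta\lambda$, where $\beta\ge1$, then its dimension is at most $(2\beta)^{d_2}$.*

**Proof.** Let the dimension be $j\ge2$. Sample $s=\lceil2\beta\ln j\rceil$ coordinates independently, in proportion to weight. Two given rows of a systematic matrix agree on the sample with probability at most $e^{-s/\beta}\le j^{-2}$. So some sample distinguishes all rows. Lemma 2.1 gives $j\le(2\beta\ln j+2)^{d_1}$, and the claim follows. □

**Lemma 2.3.** *Let $\beta\ge1$ be an integer and $j=(2\beta)^{d_2}$. Let $A\subseteq E$ and $\theta>0$. Suppose that every nonzero word $c$ of a tame code with $w(c\setminus A)\le\theta$ has $w(c)\ge(w(A)+\theta)/\beta$. Then there is a $\theta/(j+1)$-clean set $A'\supseteq A$ with $w(A'\setminus A)\le\theta$ and $\nu(A')\le j$.*

**Proof.** Starting from $A$, repeatedly add the support of an ear of weight at most $\theta/(j+1)$ over the current set. Each addition increases $\nu$. Up to and including the $(j+1)$st addition, the added weight is at most $\theta$, so Lemma 2.2 gives $\nu\le j$. The process therefore stops after at most $j$ additions. □

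**Lemma 2.4.** *Let a tame code have distance at least $\lambda$. Let $\beta\ge1$ and $v=(2\beta)^{d_3}$. The words of weight at most $\beta\lambda$ have*

*(a) at most $(qs+1)^v$ restrictions to any $s$ coordinates;*

*(b) an $\eta$-net on $U$ of size at most $(2+w(U)/\eta)^v$, for every $U$ and $\eta>0$.*

**Proof.** Identify a word $c$ with the set $\{(e,c_e):e\in E\}\subseteq E\times\mathbb F$. Suppose that the words in question shatter $2^i$ points. Then we can choose $i$ of the words so that these points have pairwise distinct membership patterns.

Let $A$ be the union of their supports. By Lemma 2.2, $\nu(A)\le(2i\beta)^{d_2}$. The pattern of a point $(e,a)$ is determined by $a$ and by column $e$ of a generator matrix for the words supported in $A$. Lemma 2.1 now gives $2^i\le(2i\beta)^{O(1)}$, and hence $2^i\le(2\beta)^{O(1)}$. So the VC-dimension is at most $v_0=(2\beta)^{O(1)}$, and (a) follows from the Sauer–Shelah lemma.

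For (b), take a maximal set of restrictions to $U$ whose pairwise differences weigh more than $\eta$. This is an $\eta$-net; let its size be $N\ge2$. As in Lemma 2.2, some $s=\lceil2(w(U)/\eta)\ln N\rceil$ coordinates distinguish its members. Thus $N\le(qs+1)^{v_0}$, which gives (b) for large enough $d_3$. □

**Lemma 2.5.** *In a tame code of distance at least $\lambda$, every set $A$ satisfies $\nu(A)\le d_4\ell\,w(A)/\lambda$. If $\lambda$ is the distance, then $\sigma\le\lambda\le d_4\ell\sigma$.*

**Proof.** Consider the words supported in $A$, and assume $w(A)\ge\lambda$. By Lemma 2.4(a), $n^{O(1)}$ of them weigh at most $2\lambda$. Sampling by weight shows that some $O(\ell\,w(A)/\lambda)$ coordinates meet all the nonzero ones. The words vanishing on these coordinates form a tame code of distance at least $2\lambda$.

Repeat until the bound on the distance exceeds $w(A)$, so that only the zero word remains. In total $O(\ell\,w(A)/\lambda)$ coordinates are used, and each lowers the dimension by at most one. Finally, the support of a lightest nonzero word shows that $\sigma\le\lambda$. □

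## 3. Structural properties of light words

**Theorem 3.1.** *There are constants $\delta>0$, $m$, $d_5$ and $\alpha_0$, depending only on $\mathcal M$ and $\mathbb F$, with the following property. Let a tame code have distance at least $\lambda$, and let $\alpha\ge\alpha_0$. Then there is a family of at most $n^{m+1}2^{\alpha^{d_5}}$ sets, each of weight at least $\delta\lambda$, such that every nonzero word $c$ with $w(c)\le\alpha\lambda$ satisfies $w(K\setminus c)\le w(K)/2$ for some $K$ in the family.*

For the cycles of a graph, short paths form such a family. We define a substitute for paths, called *segments*, and take a minimal segment nearly inside each word. We then show that $m$ random points of this segment, with $\alpha^{O(1)}$ further bits, often determine a heavy part of it. If they did not, we could build words that shatter the $m$ points and contradict Lemma 2.1.

### 3.1. Segments

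Scale the weights so that $\lambda=1$. Put $h=6^{d_2}$, and choose $m$ with
$$\bigl(q(m+1)^{d_1}\bigr)^{3h}<2^m. \tag{1}$$
Put
$$t=2^m,\qquad \delta=\frac1{100mt},\qquad W=10t\alpha,\qquad \varepsilon=\alpha^{-2t-2},\qquad \zeta=\alpha^{-2/3}.$$
We assume that $\alpha$ is large in terms of these constants. The symbol $\mathrm{poly}$ denotes a quantity $\alpha^{O(1)}$ that does not depend on $n$.

Let $w(Y)\le W$. An ear over $Y$ of weight less than $1/3$ comes from a word of weight at most $W+1$. Take a $1/6$-net on $Y$ for these words. Two of them near the same net point differ by less than 1 in weight, and so are equal. By Lemma 2.4 there are at most $2^{\mathrm{poly}}$ such ears.

Let $Y^+$ be the union of $Y$ and the supports of these ears. Fix $u=2^{\mathrm{poly}}$ such that $u\ge W$ and $w(Y^+)\le u$ whenever $w(Y)\le W$.

We say that $Y$ *splits* a vector $x$ if some ear $y$ over $Y$ satisfies
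$$w(y\setminus x)\le1/\alpha\qquad\text{and}\qquad 1/3\le w(y)\le w(x)/2 .$$
A random vector $x$, always of weight at most $2\alpha$, is *$\eta$-diffuse* if

- **(D1)** $\Pr[w(x|_U)>\eta]\le\delta$ for every $U$ with $w(U)\le u$;
- **(D2)** $\Pr[Y\text{ splits }x]\le\delta$ for every $Y$ with $w(Y)\le W$.

A vector $p$ is a *segment* if $1/4\le w(p)\le\alpha$ and there is an $\varepsilon$-diffuse random vector $x$ with $p+x\in\mathcal C$ always. We fix one such $x$ and call it the *completion* of $p$. Every nonzero word of weight at most $\alpha$ is a segment, since $x=0$ is diffuse.

**Lemma 3.3.** *Let $w(U)\le2u$. The vectors of weight at most $\alpha$ in any one coset of $\mathcal C$ have an $\varepsilon/4$-net on $U$ of size $2^{\mathrm{poly}}$. The segments have a $3\varepsilon$-net on $U$ of size $2^{\mathrm{poly}}$.*

**Proof.** For the first statement, subtract a fixed member of the family and apply Lemma 2.4(b).

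Let $p$ be a segment. By (D1), its completion has a value $x$ with weight at most $\varepsilon$ on $\operatorname{supp}p$. It also has a value $x'$ with weight at most $\varepsilon$ on $\operatorname{supp}p\cup\operatorname{supp}x$.

Let $c\wedge c'$ be the vector equal to $c$ where $c$ and $c'$ agree, and zero elsewhere. Then $(p+x)\wedge(p+x')$ differs from $p$ on a set of weight at most $2\varepsilon$. Both arguments are words of weight at most $3\alpha$. Apply $\wedge$ to all pairs from an $\varepsilon/2$-net for such words. □

**Lemma 3.4.** *Let $y$ be a random member of one of the two families of Lemma 3.3, and let $\eta=\varepsilon/4$ or $3\varepsilon$ accordingly. Let $0<\rho\le1/2$. There are an event of probability at least $\rho^{\mathrm{poly}}$ and a fixed vector $a$, called its kernel, such that*

- **(K1)** *$y-a$ has weight at most $\eta$ on $\operatorname{supp}a$ throughout the event;*
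- **(K2)** *given the event, $\Pr[w((y-a)|_U)>4\eta]\le\rho$ whenever $w(U)\le u$.*

**Proof.** Start with the whole space and $a=0$. We maintain (K1), which implies $w(a)\le\alpha+\eta$.

Suppose that $U$ violates (K2), and let $U'=U\cup\operatorname{supp}a$. In each violating outcome, $y$ has weight more than $3\eta$ on $U\setminus\operatorname{supp}a$, and at least $w(a)-\eta$ on $\operatorname{supp}a$. Hence $w(y|_{U'})>w(a)+2\eta$.

Some point $a'$ of an $\eta$-net on $U'$ is within $\eta$ of $y|_{U'}$ on a $2^{-\mathrm{poly}}$ fraction of these outcomes. Restrict to that fraction and replace $a$ by $a'$. Then (K1) holds and $w(a')>w(a)+\eta$. There are at most $\alpha/\eta+1$ such steps, and each retains a fraction $\rho\,2^{-\mathrm{poly}}$ of the probability. □

By (K1), both $w(a\setminus y)$ and $w((y-a)\setminus y)$ are at most $\eta$.

The next lemma shows that a random ear either nearly contains a segment, or often meets a fixed set heavily.

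**Lemma 3.5.** *There is $\rho_0=2^{-\mathrm{poly}}$ with the following property. Let $w(Y)\le W$, and let $y$ be a random ear over $Y$ with $1/3\le w(y)\le2\alpha/3$. Then one of the following holds.*

*(i) For some value of $y$ there is a segment $p$ with $w(p)\le w(y)+2\varepsilon$ and $w(p\setminus y)\le\zeta/2$.*

*(ii) Some set $K$ with $w(K)\le u$ has $\Pr[w(y|_K)\ge1/30]\ge\rho_0$.*

**Proof.** We proceed in stages, starting with $y_0=y$ and $Y_0=Y$. At stage $i$ we have an event, a fixed set $Y_i$ of weight at most $W$, and a random ear $y_i$ over $Y_i$ defined on the event, with
$$1/3\le w(y_i)\le(2/3)^iw(y),\qquad w(y_i\setminus y)\le2i/\alpha .$$
There can be only $O(\log\alpha)$ stages. Each will retain a fraction $2^{-\mathrm{poly}}$ of the probability, and this determines $\rho_0$.

Write $y_i=c|_{E\setminus Y_i}$, where $c$ is a word of weight at most $W+\alpha$. By Lemma 2.4(b), we may restrict to outcomes in which $c|_{Y_i}$ is within $\varepsilon$ of a fixed vector $a_0$. Then $y'=c-a_0$ lies in a fixed coset, and $w(y'-y_i)\le\varepsilon$. Apply Lemma 3.4 to $y'$ with $\rho=\delta$. Restrict to the resulting event, and let $a$ be its kernel.

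If $w(a)\ge1/20$, then (ii) holds with $K=\operatorname{supp}a$, because $w(a\setminus y)\le2\varepsilon+2i/\alpha$.

Otherwise let $x=y'-a$. This vector lies in a fixed coset and satisfies (D1) with $\eta=\varepsilon$. Also
$$w(x\setminus y_i)\le2\varepsilon,\qquad 1/4\le w(x)\le w(y_i)+2\varepsilon\le\alpha .$$
If $x$ satisfies (D2), then each of its values $p$ is a segment, since $p-x$ is always a word. This gives (i).

If not, some $Y_{i+1}$ of weight at most $W$ splits $x$ with probability more than $\delta$. Restrict to these outcomes and let $y_{i+1}$ be a splitting ear. Then $w(y_{i+1})\le w(y_i)/2+\varepsilon\le2w(y_i)/3$ and $w(y_{i+1}\setminus y_i)\le2/\alpha$. This begins the next stage. □

Adding a diffuse vector to a clean set creates only a bounded number of new dimensions.

**Lemma 3.6.** *Let $Y$ be $\theta$-clean, with $w(Y)\le W$ and $24\varepsilon\le\theta\le1/\alpha$. Let $x$ be $12\varepsilon$-diffuse. With probability at least $1-2\delta$, we have $w(x|_Y)\le12\varepsilon$, and there is a $\theta/\alpha$-clean set $Y'\supseteq Y\cup\operatorname{supp}x$ such that*

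- *$w(Y')\le w(Y)+2\alpha+1$;*
- *the ears over $Y$ supported in $Y'$ each weigh at least $1/3$, and they span a space of dimension at most $h$.*

**Proof.** With probability at least $1-2\delta$, we have $w(x|_{Y^+})\le12\varepsilon$ and $Y$ does not split $x$. Assume both, and let $y$ be an ear over $Y$ with $w(y\setminus x)\le\theta/2$.

If $w(y)<1/3$, then $y$ is supported in $Y^+$. This gives $w(y)\le\theta/2+12\varepsilon\le\theta$, although $Y$ is $\theta$-clean. Hence $w(y)\ge1/3$. Since $Y$ does not split $x$, also $w(y)>w(x)/2$. Together these give $w(y)\ge(w(x)+\theta/2)/3$.

Now apply Lemma 2.3 to the code of ears over $Y$, with $A=\operatorname{supp}x\setminus Y$, tolerance $\theta/2$ and $\beta=3$. Take $Y'=Y\cup A'$. □

### 3.2. Proof of Theorem 3.1

Let $c$ be a random nonzero word of weight at most $\alpha$, with any distribution. We show that some set $K$ with $w(K)\ge\delta$ satisfies
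$$\Pr\bigl[w(K\setminus c)\le w(K)/2\bigr]\ \ge\ n^{-m}2^{-\mathrm{poly}}. \tag{2}$$
There are at most $q^n$ words. So the theorem follows by applying (2) repeatedly to the uniform distribution on the words not yet covered.

*Minimal segments.* Start with $p=c$. While some segment $p'$ has
$$w(p')\le\tfrac23w(p)\qquad\text{and}\qquad w(p'\setminus p)\le\zeta, \tag{3}$$
replace $p$ by $p'$. This ends after $O(\log\alpha)$ steps, at a segment $p=p(c)$ with $w(p\setminus c)\le\alpha^{-1/2}$ for which (3) has no solution.

Given $c$, sample $e_1,\dots,e_m$ independently from $\operatorname{supp}p$, in proportion to weight. For $I\subseteq\{1,\dots,m\}$, write $e_I=(e_i)_{i\in I}$.

*Cells.* Fix $I$ and a value of $e_I$, and consider the conditional distribution of $c$. Apply Lemma 3.4 to $p(c)$ with $\rho=\delta\rho_0/2$. Remove the resulting event and repeat on the remainder, until the remainder has conditional probability at most $\delta$. We call the removed events *cells*. There are at most $2^{\mathrm{poly}}$ of them, and each has a kernel $a$.

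We claim that $p-a$ is $12\varepsilon$-diffuse within each cell. Property (D1) follows from (K2). Suppose that a set $Y$ of weight at most $W$ splits $p-a$ with probability more than $\delta$. Condition on this, and apply Lemma 3.5 to a splitting ear. Outcome (i) gives a segment $p'$ with
$$w(p')\le\tfrac12(w(p)+3\varepsilon)+2\varepsilon,\qquad w(p'\setminus p)\le\zeta/2+1/\alpha+3\varepsilon ,$$
which solves (3). Outcome (ii) gives a set on which $p-a$ has weight at least $1/30-1/\alpha$, with probability at least $\delta\rho_0>\rho$ within the cell. This contradicts (K2). The claim follows.

Throughout a cell we have $w(a\setminus c)\le3\varepsilon+\alpha^{-1/2}\le\delta/2$. For each $I$ there are at most $n^m2^{\mathrm{poly}}$ cells in all. So (2) holds if, for some $I$, the cells with $w(a)\ge\delta$ have total probability at least $\delta$. We assume otherwise and derive a contradiction.

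*Resampling.* Draw $c$ and $e_1,\dots,e_m$. Independently for each $I$, draw a new word from the conditional distribution given $e_I$ and given the cell, or remainder, that contains $c$. Let $p_I$ be its minimal segment. Then $(p_I,e_I)$ has the same distribution as $(p,e_I)$. Draw $x_I$ afresh from the completion of $p_I$, and put
$$z_I=p_I+x_I\in\mathcal C .$$

Except with probability $2t\delta$, for every $I$ the word $c$ lies in a cell whose kernel $a_I$ has $w(a_I)<\delta$. Fix $c,e_1,\dots,e_m$ for which this holds. Then
$$z_I=a_I+(p_I-a_I)+x_I. \tag{4}$$

*A chain of clean sets.* Let $A$ be the union of the supports of $p$ and all the $a_I$. By (K1), $w(A\setminus p)\le3t\varepsilon$. A nonzero word $y$ with $w(y\setminus A)\le1/\alpha$ has $w(y)>2w(p)/3$, since otherwise it would solve (3). It also has $w(y)\ge1$. So Lemma 2.3 applies with $\beta=3$. It gives an $\alpha^{-2}$-clean set $Y_0\supseteq A$ with $\nu(Y_0)\le h$ and $w(Y_0)\le\alpha+1$.

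For each $I$ in turn, reveal $p_I-a_I$ and then $x_I$. Each of these $2t$ vectors is $12\varepsilon$-diffuse given everything revealed before it. Apply Lemma 3.6 at each step. Except with probability $4t\delta$, we obtain sets
$$Y_0\subseteq Y_1\subseteq\dots\subseteq Y_{2t},$$
where $Y_j$ is $\alpha^{-j-2}$-clean. The choices of $W$ and $\varepsilon$ ensure that the hypotheses of the lemma hold at every step.

*The words $z_I$ have few restrictions.* Let $O$ be the union over $j$ of the parts of the $j$th revealed support that lie in $Y_{j-1}$. Then $w(O)\le24t\varepsilon<1/3$.

For $j\ge1$, consider the code of ears over $Y_{j-1}$ supported in $Y_j$. None of its nonzero words is supported in $O$. It therefore has a base $B_j\subseteq Y_j\setminus(Y_{j-1}\cup O)$, and $|B_j|\le h$. Let $B_0\subseteq Y_0$ be a base for the words supported in $Y_0$.

The set $B=B_0\cup\dots\cup B_{2t}$ has size $\nu(Y_{2t})$. By downward induction on $j$, a word supported in $Y_{2t}$ that vanishes on $B$ is zero. Hence $B$ is a base for the words supported in $Y_{2t}$.

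By (4), the support of $z_I$ meets $B$ only in $B_0$ and in the two sets $B_j$ of its own steps. So $z_I$ is a combination of at most $3h$ rows of the systematic matrix for $B$. By Lemma 2.1 and (1), the words $z_I$ have fewer than $2^m$ distinct restrictions to $\{e_1,\dots,e_m\}$.

*The words $z_I$ shatter the sample.* We return to the full probability space.

Let $i\in I$. Given $p_I$, the point $e_i$ is a weighted sample from $\operatorname{supp}p_I$, independent of $x_I$. By (D1) and $w(p_I)\ge1/4$, it lies in $\operatorname{supp}x_I$ with probability at most $\delta+4\varepsilon$. Otherwise $z_I$ is nonzero at $e_i$.

Let $i\notin I$. Given $c$, the point $e_i$ is independent of $z_I$. So the probability that $z_I$ has weight at most $2\delta$ on $\operatorname{supp}p$ and yet is nonzero at $e_i$ is at most $8\delta$. When the chain exists, (4) shows that this weight is at most $\delta+24\varepsilon\le2\delta$.

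All the exceptional events together have probability at most $6t\delta+8mt\delta<1$. Outside them, $z_I$ is nonzero at $e_i$ exactly when $i\in I$. This gives $2^m$ distinct restrictions, a contradiction. □

**Corollary 3.7.** *In Theorem 3.1, suppose that all weights are at least 1. Then there are at most $n^{m+1}(2+\lambda)^{\alpha^{d_6}}$ sets, each of weight at least $\delta\lambda/2$, such that the support of every nonzero word of weight at most $\alpha\lambda$ contains one of them.*

**Proof.** A set $K$ that serves some word has $|K|\le w(K)\le2\alpha\lambda$. Replace it by its intersections with the supports of the words it serves. Lemma 2.4(a) bounds their number. □

## 4. Algorithm

We first construct the sets to be contracted. We then treat instances with small integer distance bounds, and finally reduce general weights to that case. Instances with $n$ below any fixed constant are solved by enumeration.

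### 4.1. The sets to be contracted

The following lemma is a standard combination of pairwise independence and expander walks.

**Lemma 4.1.** *Fix $L\ge1$ and $g\ge1$. Given weights $w$ and a number $\tau>0$, one can construct in deterministic polynomial time a list of sequences $(T_1,\dots,T_s)$ of subsets of $E$, where $s$ is a constant multiple of $\ell$, with the following properties.*

*(a) In a uniformly random sequence from the list, $\Pr[e\in T_i]\le w(e)/(8\tau)$.*

*(b) If $w(K)\ge\tau$, then $K$ meets at least $\ell$ of the $T_i$ with probability at least $1-n^{-g}/2$.*

*(c) Let $w(Y)\le L\tau$. For any $n^g$ or fewer sets that are disjoint from $Y$ and weigh at least $\tau$, the union of some sequence avoids $Y$ and meets them all.*

**Proof.** Take a prime $P=O(n)$ with $P\ge40Ln$, and identify $E$ with a subset of $\mathbb Z_P$. Let $\pi_e$ be $\min(w(e),\tau)/(8L\tau)$, rounded down to a multiple of $1/P$. A pair $(x,y)\in\mathbb Z_P^2$ defines the set
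$$T=\{e:(x+ye)\bmod P<\pi_eP\}.$$
For a random pair, the events $e\in T$ are pairwise independent with probabilities $\pi_e$.

A set $K$ of weight at least $\tau$ contains a set $K'$ with $1/(10L)\le\pi(K')\le1/4$. For $Y$ as in (c), we have $\pi(Y)\le1/8$. So $T$ meets $K'$ and avoids $Y$ with probability at least
$$\pi(K')\bigl(1-\pi(K'\cup Y)\bigr)\ge\xi:=1/(16L).$$

Take an explicit constant-degree expander on $\mathbb Z_P^2$ whose nontrivial normalized eigenvalues have absolute value at most $\mu=\xi/8$ [15]. List the sequences given by all walks with $s$ vertices. Then (a) is immediate, and (b) follows from the Chernoff bound for expander walks [12].

A random walk with $s$ vertices stays in a set of density $\phi>6\mu$ with probability between $(\phi-2\mu)^s$ and $(\phi+2\mu)^s$ [15, Section 3]. Apply this to the sets avoiding $Y$ and to those avoiding $Y\cup K'$. Given that a sequence avoids $Y$, it misses $K$ with probability at most $(1-\xi/2)^s$. This is less than $n^{-g}$ when $s/\ell$ is large, which proves (c). □

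### 4.2. Small integer weights

Suppose that the weights are non-negative integers, and that the distance is at least a given integer $D$ with $1\le D\le2\ell^2$. For a fixed integer $\beta\ge1$, put
$$j=(2\beta+2)^{d_2},\qquad \lambda_0=D/(j+1),\qquad b=(\beta+2)D,\qquad R=4d_6 .$$

> **Algorithm List**$(w,D,\beta)$
>
> 1. Delete the coordinates of weight zero.
> 2. Apply Lemma 4.1 with $\tau=\delta\lambda_0/2$, $L=b/\tau$ and $g=m+2$. Let $\mathcal T$ consist of the unions of the listed sequences.
> 3. For each union $T$ of $R$ members of $\mathcal T$, do:
>    - Solve the attack problem in $M/T$: find $A\subseteq E\setminus T$ minimizing $w(A)-b\nu(A)$.
>    - If $\nu(A)\le j$, output all words supported in $A$ of weight at most $\beta D$.

*Fig. 1. The algorithm for small integer weights.*

Step 1 is injective on words, because the distance is positive. The deleted coordinates of each output word can therefore be recovered by linear algebra.

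**Theorem 4.2.** *For a tame code with weights and $D$ as above, Algorithm List runs in polynomial time and outputs every nonzero word of weight at most $\beta D$, provided that $n$ exceeds a constant.*

**Proof.** The running time is polynomial because $j$, $L$ and $R$ are constants.

Let $z$ be a nonzero word with $w(z)\le\beta D$. Apply Lemma 2.3 to $\operatorname{supp}z$, with $\theta=D$ and $\beta+1$ in place of $\beta$. We obtain a $\lambda_0$-clean set $Y\supseteq\operatorname{supp}z$ with $w(Y)<b$ and $\nu(Y)\le j$.

Put $\alpha=\ell^{1/(2d_6)}$. We claim that for each $i\le R$ there is a union of $i$ members of $\mathcal T$, disjoint from $Y$, such that every ear over $Y$ vanishing on this union weighs at least $\lambda_0\alpha^i$.

This holds for $i=0$. Suppose it holds for some $i<R$. The ears in question, with zero, form a tame code. Apply Corollary 3.7 to it with $\lambda=\lambda_0\alpha^i\le2\ell^4$. We obtain at most
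$$n^{m+1}(2+2\ell^4)^{\sqrt\ell}\le n^{m+2}$$
subsets of $E\setminus Y$, each of weight at least $\tau$. By Lemma 4.1(c), one member of $\mathcal T$ avoids $Y$ and meets them all. It therefore meets every remaining ear of weight at most $\lambda_0\alpha^{i+1}$. This proves the claim.

Let $T$ be the union for $i=R$. The remaining ears weigh at least $\lambda_0\ell^2$. For $A\subseteq E\setminus T$, Lemma 2.5 applied to these ears gives
$$\nu(A)-\nu(A\cap Y)\le\frac{d_4\,w(A\setminus Y)}{\lambda_0\ell}\le\frac{w(A\setminus Y)}{2b}.$$
So replacing $A$ by $A\cap Y$ strictly lowers the attack value unless $A\subseteq Y$.

If $A\subseteq Y$ and $\nu(A)<\nu(Y)$, then $Y$ has a smaller attack value than $A$, because $w(Y)<b$. Hence every optimal $A$ supports exactly the same words as $Y$. In particular $\nu(A)\le j$, and $z$ is output. □

### 4.3. General weights

**Proof of Theorem 1.1(a).** Assume that the code is nonzero. Compute $\sigma$, and try each $\tau\in\{\sigma,2\sigma,4\sigma,\dots\}$ up to $d_4\ell\sigma$. By Lemma 2.5, one choice satisfies $\tau\le\lambda<2\tau$. We analyze this choice. The other choices are abandoned if a step fails, and they output only true words.

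By Lemma 2.4(a), there is a constant $g$ such that a tame code of distance at least $D$ has at most $n^g$ words of weight at most $2D$. Apply Lemma 4.1 to $w$ and $\tau$, with this $g$ and $L=1$.

For $i=0,1,\dots,\lceil\log_2\ell\rceil$, we construct a list $\mathcal W_i$ of non-negative integer weight vectors such that

1. under each member of $\mathcal W_i$, the distance is at least $D_i=2^i\ell$;
2. some convex combination of $\mathcal W_i$ is at most $(d_4\ell^2+2^is)\,w/\tau$.

Condition 2 is a linear program with $n+1$ constraints besides non-negativity. By computing a basic solution, we cut each list down to at most $n+1$ members before continuing.

For $\mathcal W_0$, take $\ell$ times the incidence vectors of the bases in the packing of Section 2.2. Every nonzero word meets every base, and $\ell/\sigma\le d_4\ell^2/\tau$. So both conditions hold.

Given $w'\in\mathcal W_i$, run List$(w',D_i,2)$. Call a sequence $(T_1,\dots,T_s)$ *good* if each nonzero listed word meets at least $\ell$ of its sets. Every such word has $w$-weight at least $\tau$. By Lemma 4.1(b), at least half of the sequences are good. For each good sequence, put
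$$w'+2^i(\mathbf 1_{T_1}+\dots+\mathbf 1_{T_s})$$
into $\mathcal W_{i+1}$.

Each nonzero listed word gains at least $D_i$, and every other nonzero word already weighs more than $2D_i$. This gives condition 1. By Lemma 4.1(a), the average increment over the good sequences is at most $2^is\,w/\tau$. This gives condition 2.

At the last index, $D=D_i$ lies between $\ell^2$ and $2\ell^2$, and the bound in condition 2 is at most $(d_4+s/\ell)Dw/\tau$. So a word of $w$-weight at most $\beta\lambda$ has weight at most $\beta'D$ under some member $w'$ of the last list, where $\beta'=\lceil2\beta(d_4+s/\ell)\rceil$ is a constant.

Run List$(w',D,\beta')$ for every member of the last list. The least $w$-weight of a nonzero word found, over all choices of $\tau$, is $\lambda$. Output the zero word and all words found whose weight is at most $\beta\lambda$. In total we have made polynomially many calls to List. □

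### 4.4. Minimum $k$-cuts

**Proof of Theorem 1.1(b).** Let $j=k-1$, and let $A^*$ be an optimal $k$-cut. We claim that for some set $X$ with $|X|<j$, the subcode vanishing on $X$ contains a nonzero word that is supported in $A^*$ and weighs at most $j$ times the distance of that subcode.

Start with $X_0=\emptyset$. Let $c_i$ be a lightest nonzero word vanishing on $X_{i-1}$. If $c_i$ is supported in $A^*$, the claim holds. Otherwise form $X_i$ by adding an element of $\operatorname{supp}c_i\setminus A^*$.

Suppose we reach $c_j$. Then $c_1,\dots,c_j$ are linearly independent and their weights are non-decreasing. The union of their supports is a $k$-cut, so $w(A^*)\le j\,w(c_j)$. Since $X_{j-1}$ avoids $A^*$, it satisfies the claim.

Apply part (a) with $\beta=j$ for every $X$ with $|X|<j$. This gives polynomially many nonempty supports $S$, one of which lies in $A^*$. For each $S$, recursively find a lightest set that lowers the rank of $M\setminus S$ by at least $j-\nu(S)$, and add it to $S$. Return the best result. The recursion has depth at most $j$. □

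## 5. Discussion and comparison with other algorithms

### 5.1. Comparison with earlier methods

Ravi and Sinha solve the relaxation on the input graph and then round its solution. We change the instance until the optimal attack supports a space of bounded dimension containing the desired word.

The base-packing methods of [4, 5, 17] need a constant ratio between distance and strength. Here the logarithmic ratio of Lemma 2.5 is enough. Unlike the algorithms of [10], ours needs no underlying graph and no randomness. The only deep result about matroid minors that we use is the Growth Rate Theorem.

### 5.2. Limitations of our approach

The exponents produced by the proof are very large, and we have not implemented the algorithm. Unless $\mathrm P=\mathrm{NP}$, the restriction to fixed $k$ is necessary already for graphs [13]. The proof uses cosets of a code over a fixed finite field, so it does not cover non-representable matroids.

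## 6. Conclusion

Over a fixed finite field, minimum cuts in a minor-closed class of represented matroids are either NP-hard to find or can be found in deterministic polynomial time through the attack problem. The same holds for $k$-cuts with $k$ fixed in every tame class. We do not know whether the exponent for minimum cuts can be made independent of the excluded minor.
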